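# A Short Proof That Deterministic Memory Approaches Stochastic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a partially observable environment can gain from updating its memory at random. The main theorem of *Memory as State Abstraction Over History* limits this gain: deterministic memory with $k\ln(\varepsilon(1-\gamma)/R_{\max})/\ln\gamma$ states comes within $\varepsilon$ of the expected return of any $k$-state stochastic memory. We prove this theorem with a single average. The proof uses no dynamic programming, induction over time, or auxiliary POMDP. It covers arbitrary measurable spaces and gives the stated number of states without rounding up the horizon. Two separate examples show that $R_{\max}$ must bound the range of the rewards, and that the number of states is optimal up to a constant factor.

## 1 Introduction

Finite memory is a standard way to act under partial observability, and stochastic memory can outperform deterministic memory of the same size. It is therefore natural to ask how many extra states make up for the loss of randomness. Anonymous (n.d.), which we call the source paper, answers this in its Theorem 5.1, its one original numbered theorem: it suffices to multiply the number of states by the effective horizon. The proof there replaces the random updates one time step at a time, comparing continuation values at each step.

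We replace all the updates at once. The return of a stochastic memory is an average over its coin tosses, so some fixed sequence of tosses does at least as well. A machine following that sequence needs to store only its original state and its position in the sequence, and discounting lets the sequence end at the effective horizon. Fixing coins by averaging is a classical idea, used for POMDPs by Chatterjee et al. (2010). Our point is that applying it to the memory update alone proves the whole theorem.

Section 2 fixes the setting, and Section 3 reviews earlier arguments. Section 4 defines memory functions and their coins. Section 5 states the theorem and the two examples, and Section 6 compares the proofs. The complete proof of the theorem is in Appendix B.

## 2 Background

**POMDPs:** A POMDP is a tuple $(S,A,P,R,\Omega,\Phi,\gamma)$ together with a distribution for the initial state $s_0$. At time $t$ the agent observes $\omega_t\sim\Phi(s_t)$, chooses $a_t\in A$, and earns $r_t=R(s_t,a_t)$. The state then moves to $s_{t+1}\sim P(s_t,a_t)$. We take $0<\gamma<1$. The spaces $S$, $A$, and $\Omega$ are arbitrary measurable spaces, and all functions and kernels are measurable.

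**Bounded rewards:** We assume that the rewards lie in an interval of length $R_{\max}>0$, such as $[0,R_{\max}]$. Every bounded reward function qualifies. The source paper calls $R_{\max}$ the bound on reward, and its proof uses it as the largest difference between two rewards, as we do. Example 5.1 shows that this reading is necessary.

**Effective horizon:** For $\varepsilon>0$, define
$$
L:=\frac{\ln\big(\varepsilon(1-\gamma)/R_{\max}\big)}{\ln\gamma},
\qquad\text{so that}\qquad
\frac{\gamma^{L}R_{\max}}{1-\gamma}=\varepsilon .
$$

## 3 Related Work

**The original proof:** Appendix I of the source paper adds a clock to the memory and bounds the discounted tail. We keep both steps. It removes the randomness by induction, choosing the best next memory state for each trajectory. As written, this leaves a gap: two trajectories of the same length can give the memory function the same input and yet have different best choices. The gap can be repaired by first averaging over the trajectories that share an input. Our proof makes no such choices.

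**Time-dependent controllers:** Sinha & Mahajan (2024, Eq. (7)) show that deterministic nonstationary agent-state policies match stochastic ones. They use a dynamic program over distributions and the convexity of its value function. Bovy et al. (2026, Lemma 4.6) show that some optimal time-dependent controller of a given size is deterministic when the horizon is finite. They reduce this, through a product POMDP, to an earlier result on Markovian policies. Their lemma is the closest statement we know: with a clock and a tail bound, it gives the theorem for finite POMDPs.

**Fixing coins:** Viewing a randomized strategy as a mixture of pure ones goes back to Kuhn (1953). The closest argument to ours is that of Chatterjee et al. (2010), who fix an infinite sequence of coin tosses to show that pure strategies suffice in POMDPs. Their strategies read the entire history, so that result does not bound the memory. Main & Randour (2022) show that Kuhn's equivalence can fail under finite-memory restrictions.

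**Memory saved by randomness:** Hellman & Cover (1971) show that two stochastic states can beat any fixed number of deterministic states in hypothesis testing. Geffert & Yakaryılmaz (2015) study such gaps for automata on promise problems. Chatterjee & Ibsen-Jensen (2012) use the eventual periodicity of deterministic counters to prove memory lower bounds. Our examples adapt these ideas.

## 4 Memory Functions and Their Coins

We use the definitions of the source paper.

**Definition 4.1** (Memory function). A $k$-state memory function consists of a set $M=\{1,\dots,k\}$, an initial distribution $\nu\in\Delta M$, and an update rule $\mu:M\times\Omega\times A\to\Delta M$. It is *deterministic* if $\nu$ and every value of $\mu$ are point masses.

A memory function and a policy $\pi:M\times\Omega\to\Delta A$ together form an *agent*. The agent draws $m_0\sim\nu$ independently of the environment and then follows
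$$
a_t\sim\pi(m_t,\omega_t),\qquad m_{t+1}\sim\mu(m_t,\omega_t,a_t).
$$
Its expected return is $J(\mu,\pi):=\mathbb E_{\mu,\pi}\sum_{t\ge0}\gamma^t r_t$.

**Definition 4.2** (Sampling with a coin). For $p\in\Delta M$ and $u\in[0,1]$, let
$$
\sigma(p,u):=\min\{j\in M: u\le p(1)+\dots+p(j)\}.
$$
This map is measurable, and $\sigma(p,u)$ has distribution $p$ when $u$ is uniform.

## 5 Relationships Between Stochastic and Deterministic Memory

### 5.1 The upper bound

**Theorem 5.1.** ***A factor of $L$ in memory size replaces randomness:*** *Consider any POMDP with bounded rewards and any $k$-state stochastic memory function $\mu$ with policy $\pi$. For every $\varepsilon>0$ and every positive integer*
$$
k'\ \ge\ kL=k\,\frac{\ln\big(\varepsilon(1-\gamma)/R_{\max}\big)}{\ln\gamma},
$$
*there is a $k'$-state deterministic memory function $\mu'$ with a policy $\pi'$ such that $J(\mu',\pi')\ge J(\mu,\pi)-\varepsilon$.*

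The proof is in Appendix B. The policy $\pi'$ is just $\pi$ ignoring the clock, so it is deterministic whenever $\pi$ is.

### 5.2 Limits of the bound

The next two examples show that the statement cannot be strengthened much. They are verified in Appendix C and play no part in the proof.

**Example 5.1.** ***$R_{\max}$ cannot be read as a bound on absolute value:*** *For every $n\ge1$ there is a finite POMDP with rewards in $[-1,1]$ in which a 2-state stochastic agent beats every $n$-state deterministic agent by more than $1/(1-\gamma)$.*

With $R_{\max}=1$ and $\varepsilon=\gamma^{n/2}/(1-\gamma)$, the formula would wrongly promise that $n$ states suffice here. For rewards in $[-B,B]$, Theorem 5.1 applies with $R_{\max}=2B$.

**Example 5.2.** ***Both factors in $kL$ are needed:*** *Let $R_{\max}=1$ and $k\ge2$, and let $\gamma$ and $\varepsilon$ satisfy $L\ge16$ and $\varepsilon(1-\gamma)<1/256$. There is a finite POMDP with a $k$-state stochastic agent such that every deterministic agent losing at most $\varepsilon$ against it has more than $kL/192$ states.*

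## 6 Discussion

Every route to the theorem discussed above ends with a clock and a tail bound. They differ in how they remove the randomness, as Table 1 shows.

| Route | What removes the randomness | Scope |
|---|---|---|
| Source paper | Continuation values, a maximization at each step, and induction | Needs the repair in Section 3 |
| Sinha & Mahajan (2024) | A dynamic program over distributions, and convexity | Finite spaces; memory updates must first be recast as actions |
| Bovy et al. (2026) | A product POMDP, a correspondence of policies, and a cited optimality result | Finite spaces |
| Chatterjee et al. (2010) | Infinite coin sequences for both the strategy and the environment | No memory bound |
| Appendix B | One average over finitely many memory coins | Measurable spaces; exact bound |

Table 1: Ways of removing randomness.

**Contributions:**

1. A self-contained proof of Theorem 5.1 whose only step beyond bookkeeping is that a function is somewhere at least its mean. (Appendix B)
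2. Examples that settle the meaning of $R_{\max}$ and show that the order $kL$ is optimal. (Appendix C)

## 7 Conclusion

A stochastic memory can be made deterministic by fixing its coins and recording how many have been used. This multiplies the number of states by the effective horizon, and in the worst case no construction does better by more than a constant factor.

## References

Anonymous. Memory as state abstraction over history. Manuscript under double-blind review, n.d.

Eline M. Bovy, Caleb Probine, Marnix Suilen, Ufuk Topcu, and Nils Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.

Krishnendu Chatterjee, Laurent Doyen, Hugo Gimbert, and Thomas A. Henzinger. Randomness for free. In *Mathematical Foundations of Computer Science*, LNCS 6281, pp. 246–257, 2010. Full version: arXiv:1006.0673.

Krishnendu Chatterjee and Rasmus Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617, 2012.

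Viliam Geffert and Abuzer Yakaryılmaz. Classical automata on promise problems. *Discrete Mathematics and Theoretical Computer Science*, 2015. arXiv:1405.6671.

Martin E. Hellman and Thomas M. Cover. On memory saved by randomization. *Annals of Mathematical Statistics*, 42(3):1075–1078, 1971.

Harold W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

James C. A. Main and Mickael Randour. Different strokes in randomised strategies: Revisiting Kuhn's theorem under finite-memory assumptions. arXiv:2201.10825, 2022.

Amit Sinha and Aditya Mahajan. Agent-state based policies in POMDPs: Beyond belief-state MDPs. In *IEEE Conference on Decision and Control*, pp. 6722–6735, 2024. arXiv:2409.15703.

## A Limitations

The simplification comes from a classical device and introduces no new technique. The proof shows that good coins exist but gives no efficient way to find them. As in the source paper, the guarantee concerns expected return from a given initial distribution, and the deterministic memory may depend on that distribution.

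## B Expected Case Proof

*Proof of Theorem 5.1.* Adding a constant to the rewards does not change differences of returns, so assume $0\le R\le R_{\max}$. Let $T:=\max\{1,\lceil L\rceil\}$ and $G:=\sum_{t<T}\gamma^t r_t$. The rewards from time $T$ onward contribute between $0$ and $\gamma^TR_{\max}/(1-\gamma)\le\varepsilon$ to any return.

**Fix the coins.** For $u=(u_0,\dots,u_{T-1})\in[0,1]^T$, let $v(u)$ be the expectation of $G$ when actions are drawn from $\pi$ and the memory follows
$$
m_0=\sigma(\nu,u_0),\qquad
m_{t+1}=\sigma\big(\mu(m_t,\omega_t,a_t),\,u_{t+1}\big)\quad(t<T-1).
\tag{1}
$$
The function $v$ is bounded, and it is measurable because it is a finite iterated integral against measurable kernels. If $u$ is drawn uniformly and independently before the run, then $u_{t+1}$ is independent of the run up to $a_t$, so (1) samples the memory exactly as the stochastic agent does. The mean of $v$ is therefore $\mathbb E_{\mu,\pi}G$. Fix a $u$ with $v(u)\ge\mathbb E_{\mu,\pi}G$.

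**Store the time.** With $u$ fixed, (1) is a deterministic rule for updating the pair $(t,m_t)$. Let $\mu'$ be this rule, with initial state $(0,\sigma(\nu,u_0))$ and further states $\{1,\dots,T-1\}\times M$. States with $t=T-1$ are left unchanged. Let $\pi'((t,m),\omega):=\pi(m,\omega)$. This agent follows (1) for its first $T$ actions, so
$$
J(\mu',\pi')\ \ge\ v(u)\ \ge\ \mathbb E_{\mu,\pi}G\ \ge\ J(\mu,\pi)-\varepsilon .
$$

**Count the states.** Either $T=1$ or $T-1<L$, and in both cases $k(T-1)<k'$. So $\mu'$ has $1+k(T-1)\le k'$ states. Adding unreachable states makes the number exactly $k'$. $\square$

## C Expected Case Counterexamples

Both examples use a *corridor* of hidden length $\ell$. The agent sees a blank observation for $\ell$ steps and must play "forward" at each, or else it fails. It then sees a junction and must give an answer.

For a deterministic memory function $\mu'$, write $f:=\mu'(\cdot,\text{blank},\text{forward})$. An agent that enters in memory state $m$ and does not fail reaches the junction in state $f^\ell(m)$. This holds even if its policy is stochastic.

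### C.1 Verification of Example 5.1

Let $N:=n!$. The agent faces two corridors in turn, with lengths drawn independently and uniformly from $\{N,60N\}$. At each junction it must say whether that corridor was short or long. Passing both tests leads to an absorbing state with reward $+1$. Any failure leads to an absorbing state with reward $-1$. All other rewards are $0$.

Absorption occurs by time $D:=120N+2$. Choose $\gamma$ so that $\gamma^D=0.9$. An agent that passes both tests with probability $p$ then satisfies
$$
\big|(1-\gamma)J-(2p-1)\big|\le1-\gamma^D=0.1 .
$$

**Stochastic memory:** Use the states "short" and "long," and enter each corridor in state "short." At each blank, switch from "short" to "long" with probability $1/(20N)$. At the junction, report the state. The error probability is at most $1/20$ in a short corridor and at most $e^{-3}<1/20$ in a long one. Hence $p\ge0.9$ and $(1-\gamma)J\ge0.7$.

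**Deterministic memory:** On $n$ states, every orbit of $f$ enters a cycle within $n-1$ steps, and the cycle length divides $N$. Thus $f^{N}=f^{60N}$, and the answer at a junction has the same distribution for both lengths. Given the past, each test is passed with probability at most $1/2$. Hence $p\le1/4$ and $(1-\gamma)J\le-0.4$.

The gap in return is at least $1.1/(1-\gamma)$. $\square$

### C.2 Verification of Example 5.2

Let $h:=\lfloor k/2\rfloor\ge k/3$, $N:=\lfloor L/4\rfloor-1\ge L/8$, and $D:=2N+2\le L/2$. At time $0$ the agent sees a uniform symbol $i\in\{1,\dots,h\}$ and must play "forward." It then enters a corridor whose length $\ell$ is uniform on $\{1,\dots,2N\}$ and independent of $i$. At the junction it must report both $i$ and whether $\ell\le N$.

Success earns reward $1$ at every time $t\ge D$, which the environment arranges with a finite hidden clock. All other rewards are $0$. An agent with success probability $p$ has return $p\gamma^D/(1-\gamma)$.

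**Stochastic memory:** Store $i$ and a flag, using $2h\le k$ states. The flag starts at "short." At each blank it stays there with probability $x:=2^{-1/N}$, and otherwise becomes "long" permanently. Reporting the stored pair gives
$$
p=\frac1{2N}\sum_{\ell=1}^{N}\big(x^\ell+1-x^{\ell+N}\big)
=\frac12+\frac1{4N}\sum_{\ell=1}^N x^\ell\ \ge\ \frac58 .
$$

**Deterministic memory:** Suppose there are $n\le hN/8$ states, and let $z_i$ be the state after symbol $i$. Let $\alpha_{im}$ and $\beta_{im}$ count the solutions $\ell$ of $f^\ell(z_i)=m$ in $\{1,\dots,N\}$ and $\{N+1,\dots,2N\}$, respectively.

We have $\alpha_{im}\le\beta_{im}+1$. This is clear if $\alpha_{im}\le1$. Otherwise the solutions form an infinite arithmetic progression that starts in the first window. If its difference is $d$, then $\alpha_{im}\le\lceil N/d\rceil$ and $\beta_{im}\ge\lfloor N/d\rfloor$.

Among the pairs $(i,\ell)$ leading to state $m$, any one answer is therefore correct for at most $1+\sum_i\beta_{im}$ pairs. A randomized answer obeys the same bound in expectation. There are $2hN$ equally likely pairs and $\sum_{i,m}\beta_{im}=hN$, so
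$$
p\le\frac{n+hN}{2hN}\le\frac9{16}.
$$

Since $\gamma^L=\varepsilon(1-\gamma)<1/256$, we have $\gamma^{L/2}<1/16$. The gap in return is thus at least
$$
\frac{\gamma^D}{16(1-\gamma)}\ \ge\ \frac{\gamma^{L/2}}{16(1-\gamma)}\ >\ \frac{\gamma^L}{1-\gamma}=\varepsilon .
$$
A loss of at most $\varepsilon$ therefore requires more than $hN/8\ge kL/192$ states. $\square$
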